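# Clock-Driven Neural ODEs: Modeling Dissipative PDEs with Guaranteed Convergence to the Exact Attractor

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural ODEs are often used as finite-dimensional models of partial differential equations (PDEs). When the PDE has many long-time behaviors, the natural guarantee is that the model converges to the true attractor and has no other long-time behavior. An inertial manifold provides such a model, but inertial manifolds need not exist. In this paper, we show that a control term makes them unnecessary. Consider a dissipative semiflow on a Hilbert space that satisfies standard Lipschitz and smoothing estimates, such as the two-dimensional Navier–Stokes equations. We construct a finite-dimensional, globally Lipschitz ODE with a Lipschitz output, driven by one explicit limit-periodic control, whose bounded entire solutions correspond exactly to the trajectories on the attractor of the PDE. The set of these solutions attracts every initial state. The output of every solution obeys the PDE up to an exponentially decaying error, and every solution of the PDE in its absorbing set is tracked at a prescribed exponential rate. Finite tanh networks reproduce the attractor dynamics to any tolerance, with a state dimension independent of the tolerance. The result is an existence theorem with impractically large constants, and it does not cover models without a control.

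## 1 Introduction

Neural ODEs (NODEs) [4] describe an evolution by a learned vector field. Mei, Zheng and Li [16] introduced ControlSynth Neural ODEs (CSODEs), which add a control term generated by its own dynamics. They gave conditions for *convergence* [17]: under a given control there is exactly one bounded entire solution, and it is globally asymptotically stable. They applied CSODEs to PDE data, and proposed general models $\dot x=f(x,u)$ with guaranteed convergence as future work.

A pattern-forming or chaotic PDE has many bounded entire solutions. A faithful model must keep all of them, create no others, and return to them after any disturbance. This raises a basic question: *does a finite-dimensional, well-posed ODE with these properties exist at all?*

An inertial manifold gives a positive answer [11], but some semilinear parabolic equations have none [8]. Without one, it is not enough to embed the attractor as an invariant set of an ODE. An extension of the vector field off that set can have spurious invariant sets arbitrarily close to it. Pinto de Moura, Robinson and Sánchez-Gabites [18] left open whether they can be removed, even under strong extra hypotheses.

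We answer the question for models with a control term. The control is a fixed clock, which depends on the PDE only through its speed. Our contributions are a globally Lipschitz finite-dimensional model with exactly the right attractor, exponential estimates linking its transients to those of the PDE, and finite CSODEs whose long-time accuracy can be improved without adding states. No spectral gap is assumed.

## 2 Clock-Driven Neural Ordinary Differential Equations

A CSODE with state $Z$ has the form

$$\dot Z=A_0Z+\sum_{j=1}^M A_jf_j(W_jZ)+g(u). \tag{1}$$

We first study the general form, and return to (1) in Section 6:

$$\dot Z=f(Z,u),\qquad \dot u=\omega h(u),\qquad x=D(Z,u). \tag{2}$$

Here $Z\in\mathbb R^N$, $\omega>0$, and the output $x$ lies in the phase space of the PDE. The control is built from the signal

$$\mathsf u(t)=\Big(e^{2\pi it},\ \sum_{l\ge1}4^{-l}e^{2\pi it/2^l}\Big)\in\mathbb C^2=\mathbb R^4. \tag{3}$$

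By Lemma 1, $\dot{\mathsf u}=h(\mathsf u)$ for a globally Lipschitz $h$. We let $U$ be the closure of $\mathsf u(\mathbb R)$ and always take $u(0)\in U$. Thus (2) is a flow on $\mathbb R^N\times U$. The control only tells the model the time modulo $1,2,4,8,\dots$

## 3 Related Work

**Convergent NODEs vs Attractor Models.** The guarantee in [16] concerns a single steady-state response to each control. Here one control must support every trajectory on the attractor. NODE models of spatiotemporal chaos, such as [15], are usually motivated by inertial manifolds.

**Finite-Dimensional Reduction.** Eden, Foias, Nicolaenko and Temam [7] constructed a finite-dimensional system with the projected attractor as its global attractor, but its vector field is discontinuous and its solutions need not be unique. The closest result is [18]. It assumes that the PDE vector field is Lipschitz on the attractor $\mathcal A$ and that $\mathcal A-\mathcal A$ has finite Assouad dimension. It then gives an autonomous log-Lipschitz ODE whose attractor lies in a prescribed neighborhood of a copy of $\mathcal A$. See [21] for discrete time. We remove both hypotheses and obtain a Lipschitz field and the exact attractor, at the price of the control and a nonlinear embedding.

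Eden, Kalantarov and Zelik [8] constructed attractors that lie in no finite-dimensional log-Lipschitz manifold, and asked whether passing to an extension of the attractor could help. Our model is an extension of this kind. Determining forms [10] are Lipschitz ODEs, but on infinite-dimensional spaces.

**Borrowed Techniques.** The covering argument in Lemma 2 comes from the theory of exponential attractors [7, 9], and we use trajectory spaces as in [5]. The encoder combines Assouad's coloring of scales [1] with random Fourier features [19]. Clocked phases that pull a state toward a stored target go back to Branicky [3], and the hierarchy of correctors is in the spirit of Gács [12].

## 4 Theoretical Results: Convergence Analysis

Let $(S_t)_{t\ge0}$ be a semiflow on a subset of a real Hilbert space $H$, with continuous trajectories.

**Assumption 1.** There are a nonempty closed bounded convex set $B$ in the domain of the semiflow and constants $t_*,C_*>0$ such that, for all $x,x'\in B$:

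- $S_tx\in B$ for $t\ge t_*$, and $t\mapsto S_tx$ is $C_*$-Lipschitz on $[t_*,\infty)$;
- $\|S_tx-S_tx'\|\le C_*\|x-x'\|$ for $0\le t\le t_*$.

**Assumption 2.** There is a normed space $V$, compactly embedded in $H$, such that $\|S_{t_*}x-S_{t_*}x'\|_V\le C_*\|x-x'\|$ for all $x,x'\in B$.

Let $\mathcal T$ be the set of entire trajectories $\xi:\mathbb R\to B$, with the topology of locally uniform convergence. Put $\mathcal A=\{\xi(0):\xi\in\mathcal T\}$.

**Remark 1.** If $B$ absorbs bounded sets, then $\mathcal A$ is the global attractor. If backward uniqueness also holds, $\xi\mapsto\xi(0)$ identifies $\mathcal T$ with $\mathcal A$.

We now define the guarantee.

**Definition 1.** The model (2) *converges to the exact attractor* if its flow on $\mathbb R^N\times U$ has a global attractor $\mathbf A$, and the map that sends $(Z,u)\in\mathbf A$ to the pair consisting of its output curve and $u$ is a homeomorphism onto $\mathcal T\times U$.

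This homeomorphism conjugates the flow on $\mathbf A$ to the product of the time shift on $\mathcal T$ and the clock. A global attractor is Lyapunov stable. If $\mathcal A$ is a single point, Definition 1 therefore gives convergence in the sense of [16] under each of our controls.

**Convergence Guarantee.** The main result is the following.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\alpha>0$. There exist $N\in\mathbb N$, constants $\omega,\kappa,C>0$, and globally Lipschitz maps $f:\mathbb R^N\times\mathbb R^4\to\mathbb R^N$ and $D:\mathbb R^N\times\mathbb R^4\to B$ with the following properties.*

1. *The model (2) converges to the exact attractor.*
2. *For each $R$ there is $C_R$ such that the output of every solution with $|Z(0)|\le R$ and $u(0)\in U$ satisfies*
$$\sup_{0\le s\le t_*}\|x(t+s)-S_sx(t)\|\le C_Re^{-\kappa t},\qquad t\ge0 .$$
3. *For every $x_0\in B$ and $u(0)\in U$, some solution has output satisfying*
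$$\|x(t)-S_tx_0\|\le Ce^{-\alpha t},\qquad t\ge0 .$$

Proof in Appendix B.

The construction first encodes a finite-dimensional family of approximate PDE trajectories as solutions of a Lipschitz ODE. The main difficulty is to make this family attracting. Decoding a state and encoding it again is only Hölder continuous, so it can turn an error $e^{-n}$ into $e^{-\theta n}$ with $\theta<1$. The PDE repairs this loss, but only after a time proportional to $n$.

The model therefore stores a sample of its own state and follows the PDE prediction from that sample for a long time. Smaller errors need longer holding times, so there are infinitely many correctors, scheduled by the clock. Each one maintains its accuracy whatever the finer ones do, and falls silent once the next one takes over. All of them share three memory vectors by working at different amplitudes, which keeps the dimension finite.

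## 5 Complex Systems Covered

Assumptions 1 and 2 are standard estimates in the following cases.

**Modeling the Navier–Stokes Equations.** Consider a smooth bounded planar domain with no-slip conditions, or the two-dimensional torus with zero mean. Allow any positive viscosity and any time-independent $L^2$ force. Take $H$ and $V$ to be the divergence-free fields in $L^2$ and $H^1$, and $B$ an absorbing ball in $H$. Lipschitz continuity in time follows from the absorbing set in $H^2$ [7, 20, 22].

**Modeling Semilinear Parabolic Equations.** Consider $\dot x+Ax=F(x)$ with a bounded absorbing set, where $A$ is positive and self-adjoint with compact inverse and $F:H\to H$ is globally Lipschitz. Take $V=D(A^{1/2})$ [14]. This class contains the counterexamples of [8].

**Modeling Reaction-Diffusion Systems.** Consider smooth reactions and positive diffusion coefficients on a smooth bounded domain or a torus, in any space dimension. Suppose that the system satisfies a dissipative estimate in $L^\infty$. Then take $H=L^2$, $V=H^1$, and $B$ an absorbing $L^\infty$ ball.

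## 6 Model Scaling

Since the attractor in Theorem 1 is stable, approximating the vector field causes only a small long-time error. Accuracy can thus be improved by increasing the width alone.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and take $N,\omega,D$ from Theorem 1. For all $R,\varepsilon>0$ there are a time $t_\varepsilon$ and a CSODE (1) with $A_0=-I$, one finite tanh subnetwork, a Lipschitz $g$, and state $(Z,v,e)\in\mathbb R^N\times\mathbb R^4\times\mathbb R$, with the following properties. Drive it by the control of (2), start it with $v(0)=u(0)$ and $e(0)=1$, and use the output $D(Z,v)$.*

1. *If $|Z(0)|\le R$, then for every $t\ge t_\varepsilon$ the output on $[t,t+1/\varepsilon]$ is within $\varepsilon$ of a trajectory in $\mathcal T$.*
2. *Every trajectory in $\mathcal T$ is within $\varepsilon$ of the output of some solution on $[0,1/\varepsilon]$.*

Proof in Appendix C.

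## 7 Conclusion

Under Assumptions 1 and 2, a dissipative PDE has a finite-dimensional, globally Lipschitz model with a control term that converges to its exact attractor and tracks its transients. One explicit control, run at a suitable speed, serves for all such equations.

**Limitations and Future Work.** The exact vector field is Lipschitz but is not a finite network. Its dimension and Lipschitz constant are far too large for computation, and we make no claim about training. The assumptions are not meant for conservative systems such as the undamped shallow water equations. We do not know whether the control can be removed while keeping the exact global attractor, so the autonomous question of [18] is not settled here.

## Appendix A Notation and Definitions

### A.1 Related Notation

The symbol $|\cdot|$ is the maximum norm on $\mathbb R^n$, and $\mathrm{sat}_c$ truncates each coordinate to $[-c,c]$. The upper right Dini derivative is $D^+$. Constants $C$ may depend on the semiflow and on $\alpha$, but never on the indices $k,k_0$ introduced in B.4.

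Let $\mathcal H=L^2(\mathbb R,e^{-2|s|}ds;H)$. The shift $\sigma_t\xi=\xi(\cdot+t)$ has norm at most $e^{|t|}$ on $\mathcal H$.

Fix
$$b=2^{12},\qquad L=b^{-30},\qquad K=b^{50}.$$
We change the unit of time so that $t_*$ is a power of two with $C_*\le e^{Lt_*}$. This change determines $\omega$, and in the new unit the control is (3). We may assume $\alpha\ge2$ in the new unit.

### A.2 Related Definitions and Tools

A *global attractor* is a compact invariant set that attracts bounded sets uniformly. A flow with a compact absorbing set has a global attractor, which is the union of its bounded entire orbits [20, 22].

We use three classical results.

- **McShane** [13]. A real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant and bounds. We apply this coordinatewise.
- **Kirszbraun** [2]. A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant.
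- **Assouad** [1, 13]. For $0<\theta<1$ and each $n$, there is a map $\Sigma$ from $\mathbb R^n$ to a Euclidean space with $C^{-1}|a-a'|^\theta\le|\Sigma(a)-\Sigma(a')|\le C|a-a'|^\theta$.

### A.3 The Clock

For $t,t'\in\mathbb R$, write $t'-t=j+s$ with $j\in\mathbb Z$ and $|s|\le\frac12$. Let $2^l$ be the largest power of two dividing $j$, with $l=\infty$ if $j=0$.

**Lemma 1.** *The distance $|\mathsf u(t)-\mathsf u(t')|$ is comparable to $|s|+4^{-l}$, and $\dot{\mathsf u}=h(\mathsf u)$ for a Lipschitz $h$. If $T\ge1$ is a power of two, a $T$-periodic Lipschitz function $\phi(t)$ is a Lipschitz function of $\mathsf u(t)$, with constant $C(\operatorname{Lip}\phi+T^2\sup|\phi|)$.*

*Proof.* The first component of $\mathsf u$ controls $|s|$. In the second component of $\mathsf u(t+j)-\mathsf u(t)$, the first $l$ terms vanish. The next has modulus $2\cdot4^{-l-1}$, and the others sum to at most a third of that. Since $\dot{\mathsf u}$ is bounded, this gives the comparison.

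The same upper bound holds for $\dot{\mathsf u}(t)-\dot{\mathsf u}(t')$, so McShane's theorem gives $h$. For the last claim, either $T$ divides $j$ or $4^{-l}\ge T^{-2}$. ∎

## Appendix B Proof of the Convergence Theorem

The proof has two main parts. Sections B.1–B.3 encode approximate PDE trajectories as solutions of a Lipschitz ODE. Sections B.4–B.7 make these solutions attracting.

### B.1 Approximate Trajectories

The set $B'=\bigcup_{t\ge t_*}S_tB\subset B$ is forward invariant. By Assumption 2, there is $M$ such that $S_{t_*}$ maps any subset of $B$ of diameter $r$ to a union of $M$ sets of diameter at most $e^{-\alpha t_*}r$.

Hence $B'$ has successively finer partitions $\mathcal P_0=\{B'\},\mathcal P_1,\dots$ with $|\mathcal P_n|\le M^n$, such that $S_{nt_*}$ maps each class of $\mathcal P_n$ to a set of diameter at most $Ce^{-\alpha nt_*}$. Choose a representative of each class, and let $x^{(n)}$ represent the class of $x$ in $\mathcal P_n$. Define
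$$\xi_x(t)=(1-\lambda)S_tx^{(n)}+\lambda S_tx^{(n+1)}\quad\text{for }t=(n+\lambda)t_*,\ n\ge0,\ 0\le\lambda\le1,$$
and $\xi_x(t)=x^{(0)}$ for $t\le0$. Then

$$\|\xi_x(t)-S_tx\|\le Ce^{-\alpha t},\qquad t\ge0. \tag{4}$$

These curves have a common Lipschitz constant. Let $\mathcal C\subset\mathcal H$ be the closed convex set of all curves in $B$ with that Lipschitz constant. If two such curves differ by $a$ at some time, they differ by at least $a/2$ on an interval of length $a/C$. Therefore

$$\|\xi(t)-\xi'(t)\|\le C\|\sigma_t(\xi-\xi')\|_{\mathcal H}^{2/3},\qquad \xi,\xi'\in\mathcal C. \tag{5}$$

In particular, the topology of $\mathcal C$ is that of locally uniform convergence. Define
$$\mathcal X=\overline{\{\sigma_t\xi_x:x\in B',\,t\in\mathbb R\}},\qquad \mathcal X^+=\overline{\{\sigma_t\xi_x:x\in B',\,t\ge0\}}.$$

**Lemma 2.** *For $r\ge1$, the set $\mathcal X$ is covered by $e^{Cr}$ balls of radius $e^{-r}$, so it is compact. There is $C_0$ such that every $\xi\in\mathcal X^+$ satisfies*

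$$\|\xi(t+s)-S_s\xi(t)\|\le C_0e^{-\alpha t},\qquad t\ge0,\ 0\le s\le t_*. \tag{6}$$

*Moreover, $\mathcal T=\{\xi:\sigma_t\xi\in\mathcal X^+\text{ for all }t\in\mathbb R\}$.*

*Proof.* It suffices to approximate the curves $\sigma_t\xi_x$ within $Ce^{-r}$ on $[-r,r]$.

- If $t<-3r$, there is a single constant curve.
- If $|t|\le3r$, the restriction of $\xi_x$ to $(-\infty,4r]$ has at most $e^{Cr}$ possible values, and we specify $t$ within $e^{-r}$.
- If $t>3r$, then by (4) the curve is within $Ce^{-r}$ of $\sigma_{3r}\xi_{x'}$, where $x'=S_{t-3r}x$.

Inequality (6) follows from (4) and passes to limits. If all shifts of $\xi$ lie in $\mathcal X^+$, then (6) forces $\xi\in\mathcal T$. Conversely, each $\xi\in\mathcal T$ is the limit of $\sigma_t\xi_{\xi(-t)}$ as $t\to\infty$, and $\mathcal T$ is shift invariant. ∎

### B.2 The Encoder

**Lemma 3.** *There are $m$ and $n_0\ge2$ such that, for each $n\ge n_0$, some $e^{61n}$-Lipschitz map $F_n:\mathcal H\to[-1,1]^{2m}$ satisfies*
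$$|F_n(\xi)-F_n(\xi')|\ge e^{-n}\quad\text{whenever }\xi,\xi'\in\mathcal X,\ \|\xi-\xi'\|_{\mathcal H}\ge e^{-60n}.$$

*Proof.* Take an $e^{-63n}$-net of $\mathcal X$ with at most $e^{Cn}$ points, and independent standard Gaussian vectors $g_1,\dots,g_m$ in its span. On the net, consider the functions $\exp(ie^{60n}(g_\iota,\xi)_{\mathcal H})$.

With probability tending to one, $|(g_\iota,\xi-\xi')_{\mathcal H}|\le n\|\xi-\xi'\|_{\mathcal H}$ for all $\iota$ and all pairs in the net. For a pair at distance at least $e^{-60n}/2$, each phase difference is Gaussian with variance at least $1/4$, so its law modulo $2\pi$ has bounded density. The probability that all $m$ functions differ by at most $3e^{-n}$ on this pair is at most $(Ce^{-n})^m$.

For large $m$ and $n$, a union bound shows that some choice has the Lipschitz bound and separates all these pairs. Extend the real and imaginary parts by McShane's theorem. Passing from a point of $\mathcal X$ to the net changes each of them by at most $e^{-2n}$. ∎

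Let $q\ge256$ be a power of two, to be chosen large. Consider pairs $(n,\tau)$, where $n\ge n_0$ is a power of two and $\tau\in n\mathbb Z$. Give such a pair the *color* $(\log_2n,\tau/n)\bmod q$, and let $\mathbf e_{n,\tau}\in\mathbb R^{q^2}$ be the basis vector of that color. For $\xi\in\mathcal H$, define

$$E_t\xi=\sum_{n,\tau}e^{-n}\operatorname{sech}(t-\tau)\,F_n(\sigma_\tau\xi)\otimes\mathbf e_{n,\tau}\in\mathbb R^{N_0},\qquad N_0=2mq^2 .$$

Write $\dot E_t\xi$ for its derivative in $t$. Then $|E_t\xi|,|\dot E_t\xi|\le2$, and the second derivative is bounded.

**Lemma 4.** *Put $\rho=\|\sigma_t(\xi-\xi')\|_{\mathcal H}$, and let $t'-t=j+s$ as in A.3. For all $\xi,\xi'\in\mathcal H$,*

$$|E_t\xi-E_t\xi'|\le C\rho^{1/100}, \tag{7}$$

$$|E_{t'}\xi-E_t\sigma_j\xi|+|\dot E_{t'}\xi-\dot E_t\sigma_j\xi|\le C|\mathsf u(t)-\mathsf u(t')|. \tag{8}$$

*If $q$ is large enough, then for all $\xi,\xi'\in\mathcal X$,*

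$$|\dot E_t\xi-\dot E_t\xi'|\le3|E_t\xi-E_t\xi'|,\qquad \rho\le C|E_t\xi-E_t\xi'|^8. \tag{9}$$

*Proof.* The $(n,\tau)$ term of $E_t\xi-E_t\xi'$ has norm at most

$$2e^{-n-|t-\tau|}\min\{2,\ e^{61n+|t-\tau|}\rho\}. \tag{10}$$

Using $\min\{2,y\}\le2y^{1/100}$ and summing gives (7). The terms of $E_{t+j}\xi$ and $E_t\sigma_j\xi$ with $qn\le2^l$ coincide. The others sum to at most $C4^{-l}$, and the same holds for the derivatives. Lemma 1 now gives (8).

For (9), write $\rho=e^{-\ell}>0$. First suppose that $\ell\ge\ell_0$, where $\ell_0$ is large and independent of $q$. Choose a power of two $n\in[\ell/50,\ell/25)$ and $\tau\in n\mathbb Z$ with $|t-\tau|\le n$. Then $\|\sigma_\tau(\xi-\xi')\|_{\mathcal H}\ge e^{-51n}$, so by Lemma 3 this term has norm at least $e^{-3n}\ge\rho^{3/25}$.

Call a term *minor* if $n\le\ell/122$ or $n+|t-\tau|\ge\ell$. By (10), the norms of the minor terms sum to at most $C\rho^{1/4}\le\frac12\rho^{3/25}$. The remaining terms satisfy $\ell/122<n<\ell$ and $|t-\tau|<122n$, so they have distinct colors.

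If $\ell<\ell_0$, one fixed large level $n_1$ supplies a term of norm at least $e^{-3n_1}$. Call a term minor if $n+|t-\tau|\ge\ell_1$, with $\ell_1$ so large that the minor terms sum to at most $e^{-3n_1}/2$. If $q>2\ell_1$, the remaining terms again have distinct colors.

In either case, let $a$ be the largest norm of a term. The minor terms sum to at most $a/2$, so $|E_t\xi-E_t\xi'|\ge a/2$. Since $|\operatorname{sech}'|\le\operatorname{sech}$, we also have $|\dot E_t\xi-\dot E_t\xi'|\le3a/2$. These bounds, the lower bounds on $a$, and the boundedness of $\mathcal X$ prove (9). ∎

On the points $(E_t\xi,\mathsf u(t))$ with $\xi\in\mathcal X$, define
$$G=E_t\xi+\dot E_t\xi,\qquad Q=\sigma_t\xi,\qquad D=\xi(t).$$
To compare the values for $(\xi,t)$ and $(\xi',t')$, pass through $(\sigma_j\xi',t)$. By (5), (8), (9) and the Lipschitz continuity of the curves, all three maps are well defined and Lipschitz. In particular,
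$$|G(z,u)-G(z',u')|\le4|z-z'|+C|u-u'|,\qquad |G|\le4 .$$
Extend $G$ to $\mathbb R^{N_0}\times\mathbb R^4$ with these bounds. Extend $Q$ and $D$ by Kirszbraun's theorem, and compose them with the nearest-point projections onto $\mathcal C$ and $B$.

A *reference solution from time $t_0$* is a curve $y(t)=E_t\xi$, $t\ge t_0$, with $\sigma_{t_0}\xi\in\mathcal X^+$. It solves $\dot y=-y+G(y,\mathsf u(t))$.

Set $\mathbf E(\xi,\mathsf u(t))=E_t\sigma_{-t}\xi$. By (7) and (8), this map is Hölder with exponent $1/100$ on $\mathcal X\times\mathsf u(\mathbb R)$, so it extends to $\mathcal X\times U$. Define
$$d(z,u)=\min_{\xi\in\mathcal X^+}|z-\mathbf E(\xi,u)|,$$
and let $\tilde d(z,u)$ be the distance from $(z,u)$ to $\{(\mathbf E(\xi,u'),u'):\xi\in\mathcal X^+,\,u'\in U\}$. On $\Omega=\{|z|\le4K\}\times U$,

$$\tilde d\le d\le C\tilde d^{\,1/100}. \tag{11}$$

### B.3 The Predictor

Given $a=(z,u)\in\Omega$, let $\eta=Q(a)$. We turn $\eta$ into a curve $\zeta_a$ that obeys the PDE with exponentially decaying errors.

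For $n\ge0$ and $0\le s\le t_*$, let $e_n(s)$ be the nearest-point projection of $\eta(nt_*+s)-S_s\eta(nt_*)$ onto the ball of radius $C_0e^{-\alpha nt_*}$ about zero. With $\Pi_B$ the projection onto $B$, put
$$x_0=\eta(0),\qquad x_{n+1}=\Pi_B\big(S_{t_*}x_n+e_n(t_*)\big).$$
Let $\zeta_a=\eta$ at negative times, and $\zeta_a(nt_*+s)=S_sx_n+e_n(s)$ for $0\le s<t_*$. The *prediction from $a$ at time $t_0$* is
$$\gamma_{a,t_0}(t)=E_t\sigma_{-t_0}\zeta_a,\qquad t\ge t_0 .$$

**Lemma 5.**

(a) *For $a,a'\in\Omega$, we have $|\gamma_{a,t_0}(t)-\gamma_{a',t_0}(t)|\le Ce^{L(t-t_0)}|a-a'|^{1/300}$.*

(b) *If $y$ is a reference solution from $t_0$ and $a=(y(t_0),\mathsf u(t_0))$, then $\gamma_{a,t_0}=y$.*

(c) *If $a\in\Omega$ and $T$ is a positive multiple of $4t_*$, some reference solution $y^*$ from $t_0+T/2$ satisfies $|\gamma_{a,t_0}-y^*|\le Ce^{-T/400}$ on $[t_0+T/2,t_0+T]$.*

*Proof.* (a) Let $r=|a-a'|$. By (5), the two versions of $e_n(s)$ differ by at most
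$$C\min\{e^{-2nt_*},\,e^{nt_*}r^{2/3}\}\le Ce^{-nt_*/2}r^{1/3}.$$
Since $S_{t_*}$ is $e^{Lt_*}$-Lipschitz on $B$, it follows that $\|\zeta_a(s)-\zeta_{a'}(s)\|\le Ce^{Ls}r^{1/3}$ for $s\ge0$. Hence $\|\sigma_s(\zeta_a-\zeta_{a'})\|_{\mathcal H}\le Ce^{Ls}r^{1/3}$ for $s\ge0$. Apply (7).

(b) Here $\eta\in\mathcal X^+$. By (6), none of the projections acts, so $\zeta_a=\eta$.

(c) Let $nt_*=T/4$. For $s\ge T/4$, the recursion gives $\|\zeta_a(s)-S_{s-T/4}x_n\|\le Ce^{Ls-\alpha T/4}$. Put $x'=S_{t_*}x_n\in B'$ and $\xi=\sigma_{-T/4-t_*}\xi_{x'}$. By (4) and the boundedness of both curves, $\|\sigma_s(\zeta_a-\xi)\|_{\mathcal H}\le Ce^{-T/4}$ for $T/2\le s\le T$. Take $y^*(t)=E_t\sigma_{-t_0}\xi$ and apply (7). ∎

### B.4 The Vector Field

There is one corrector, called a *unit*, for each $k\ge k_0$. The integer $k_0$ is chosen last and is large. Define
$$T_k=b^{10k},\qquad w_k=b^{-30}T_k,\qquad \langle j\rangle_k=\exp(-b^jT_k),\qquad \mu_k=\langle-15\rangle_k,\qquad \nu_k=\langle7\rangle_k .$$
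Thus $\langle j+1\rangle_k=\langle j\rangle_k^{\,b}$ and $\langle j\rangle_{k+1}=\langle j+10\rangle_k$. We omit the subscript $k$ when it is clear.

A *slow factor* is a constant times a fixed power of $T_{k+1}$ times $\exp(LT_{k+1}+10w_{k+1})$. For large $k_0$, each slow factor below is at most $1/\langle-19\rangle_k$.

Let $\gamma$ be the prediction from $(z,\mathsf u(t_0))\in\Omega$, and let $y$ be a reference solution from $t_0$. Lemma 5 gives, for $j\ge-5$,

$$|z-y(t_0)|\le\langle j\rangle\ \Longrightarrow\ |\gamma-y|\le\langle j-1\rangle^9\ \text{ on }[t_0,t_0+T_{k+1}]. \tag{12}$$

It also gives a reference solution $y^*$ with

$$|\gamma-y^*|\le\langle-1\rangle^9\ \text{ on }[t_0+T_k/2,t_0+T_k]. \tag{13}$$

**Schedules.** Choose the following periodic functions of time. By Lemma 1, they are functions of the control.

- The pulse $\pi_k\ge0$ has period $T_k$. On $[0,T_k]$, it is a symmetric tent of integral one supported in $[0,\langle6\rangle_k]$.
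- The rate $r_k\in[-K,K]$ has period $T_k$ and is $K$-Lipschitz. It vanishes on $[0,1]$ and on $[w_k,T_k-2w_k]$. On $[1,w_k]$, it is nonnegative with integral $\log(\mu_k/\nu_k)$, which is possible since $Kw_k=b^{20}T_k$. It equals $-K$ on $[T_k-2w_k+1,T_k-1]$ and is linear on the two remaining intervals.
- The cap $c_{k+1}$ has period $T_k$. It equals $\langle1\rangle_k$ on $[0,T_k-w_k]$, equals $\langle-4\rangle_k$ on $[T_k-w_k+1,T_k-1]$, and is linear in between. The first cap is $c_{k_0}\equiv1$.

The caps allow unit $k+1$ to make a large correction only just before unit $k$ samples the state.

**Cutoffs.** Choose functions with values in $[0,1]$, linear between the stated thresholds:

- $\chi_k$ is a function of $\tilde d$, equal to $0$ for $\tilde d\le\langle3\rangle_k$ and to $1$ for $\tilde d\ge2\langle3\rangle_k$;
- $\psi_k=1$ on $[\langle8\rangle_k,2\mu_k]$, and $\psi_k=0$ outside $[\langle8\rangle_k/2,3\mu_k]$;
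- $\lambda_k=1$ on $[\mu_k/2,2\mu_k]$, and $\lambda_k=0$ outside $[\mu_k/4,3\mu_k]$.

Since $\mu_{k+3}=\langle15\rangle_k$, the supports of the $\psi_k$ are disjoint within each residue class modulo $3$.

**Writing.** Take Assouad's map $\Sigma$ on $\Omega$ with exponent $1/600$. Rescale it and append a coordinate equal to $1$, so that $|\Sigma|\equiv1$. Let $\Sigma_k$ be its coordinatewise inf-convolution with $\langle5\rangle_k^{-1}|\cdot|$, truncated to $[-1,1]$. This map is defined everywhere, is $\langle5\rangle_k^{-1}$-Lipschitz, and is within $\langle4\rangle_k$ of $\Sigma$ on $\Omega$.

**Reading.** Let $\bar c_k=\max c_k$, so $\bar c_k=\langle-14\rangle_k$ for $k>k_0$. For $a\in\Omega$, $t_0\in T_k\mathbb Z$ and $1\le t-t_0\le T_k-1$, define
$$P_k\big(z,\Sigma(a),\mathsf u(t)\big)=\mathrm{sat}_{\bar c_k}\big(z-\gamma_{a,t_0}(t)\big).$$
For $k>k_0$, this map satisfies

$$|P_k(z,\varsigma,u)-P_k(z',\varsigma',u')|\le|z-z'|+\mu_k|\varsigma-\varsigma'|+C|u-u'|. \tag{14}$$

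Indeed, by Lemma 5(a), changing $\varsigma$ changes the value by at most
$$\min\{2\bar c_k,\,Ce^{LT_k}|\varsigma-\varsigma'|^2\}\le C(\bar c_ke^{LT_k})^{1/2}|\varsigma-\varsigma'|\le\mu_k|\varsigma-\varsigma'|.$$
The bound in $u$ is immediate if $|u-u'|\ge\bar c_k$. Otherwise Lemma 1 shows that $T_k$ divides $j$ and that the two values of $t_0$ differ by $j$, so (8) applies.

For $k=k_0$, the same argument gives (14) with $\mu_k$ replaced by a slow factor and $C$ by some finite constant. Extend each $P_k$ by McShane's theorem.

**The model.** The state is $Z=(z,p_0,p_1,p_2)$, where each $p_i$ lies in the target space of $\Sigma$. Write $[k]=k\bmod3$. The equations are

$$\dot z=-z+G(z,u)-K\sum_{k\ge k_0}\lambda_k(|p_{[k]}|)\;\mathrm{sat}_{c_k}P_k\Big(z,\frac{p_{[k]}}{|p_{[k]}|},u\Big), \tag{15}$$

$$\dot p_i=\Big(-K+\sum_{[k]=i}\psi_k(|p_i|)(K+r_k)\Big)p_i+\sum_{[k]=i}\nu_k\pi_k\,\chi_k(z,u)\,\Sigma_k(z,u). \tag{16}$$

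Terms with $\lambda_k=0$ are zero, and the output is $D(z,u)$. We call the $k$-th summand in (15) the *pull* of unit $k$. Unit $k$ *writes* when its term in the last sum of (16) is nonzero. That term has norm at most $\langle6\rangle_k$.

This vector field is globally Lipschitz on $\mathbb R^N\times U$:

- For $k>k_0$, the pulls have a common Lipschitz constant. This follows from (14) and $\bar c_k\le\mu_k$, since $\lambda_k$, and $p/|p|$ on its support, have Lipschitz constants $O(1/\mu_k)$. The pull of unit $k_0$ is also Lipschitz.
- The maps $\psi_k(|p|)(K+r_k)p$ have a common Lipschitz constant, since $s|\psi_k'(s)|$ and $\mu_kT_k^2$ are bounded.
- In both families, the terms of a given residue class have disjoint supports, so their sums are Lipschitz.
- The writing terms have summable Lipschitz constants, at most $C\nu_kT_k^2\langle6\rangle_k^{-4}$.

Extend the field to $\mathbb R^N\times\mathbb R^4$ and call it $f$. No unit writes along a reference solution $y$, so $(y,0,0,0)$ solves (15)–(16).

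At most three pulls are nonzero at any time, so $|\dot z+z|\le4+3K$. Hence $\{|z|\le4K\}$ is forward invariant and absorbing. In B.5 and B.6 we consider a solution in this set, with control $\mathsf u(t)$, and write $d(t)=d(z(t),\mathsf u(t))$.

### B.5 Analysis of the Memory

**Lemma 6.** *Let $p=p_{[k]}$. Consider an interval on which no unit $k'<k$ with $[k']=[k]$ writes, and at whose start $|p|\le4\mu_k$.*

(a) *The bound $|p|\le4\mu_k$ holds throughout.*

(b) *If the interval contains $[t_1-2w,t_1]$ with $t_1\in T\mathbb Z$, then $|p|\le4\mu_{k+3}$ on $[t_1-w,t_1]$.*

(c) *Suppose that the interval starts at $t_0\in T\mathbb Z$ and $|p(t_0)|\le4\mu_{k+3}$. Let $\gamma$ be the prediction from $a=(z(t_0),\mathsf u(t_0))$. On the part of the interval in $[t_0,t_0+T]$, the pull of unit $k$ is within $\langle3\rangle$ of $\lambda_k\,\mathrm{sat}_{c_k}(z-\gamma)$. If $d(t_0)>\langle2\rangle$, then $\lambda_k=1$ on the part in $[t_0+w,t_0+T-2w]$.*

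*Proof.* At $|p|=4\mu_k$, the coefficient of $p$ in (16) is $-K$ and the writing terms total at most $2\langle6\rangle$. This proves (a).

On $[t_1-2w+1,t_1-1]$, the coefficient is $-K$ whenever $3\mu_{k+3}\le|p|\le4\mu_k$, and the writing terms total at most $2\langle36\rangle$. Since $Kw=b^{20}T$, the norm falls to $4\mu_{k+3}=4\langle15\rangle$ by time $t_1-w$. It stays below this value until $t_1$, by (a) applied to $k+3$. This proves (b).

For (c), note that $(z,u)$ moves by $O(\langle6\rangle)$ during the pulse. At the end of the pulse,
$$p=\nu_k\big(\bar\chi\,\Sigma(a)+O(\langle4\rangle)\big),$$
where $\bar\chi\in[0,1]$ is the average of $\chi_k$ against $\pi_k$. If $d(t_0)>\langle2\rangle$, then (11) gives $\bar\chi=1$.

Suppose $\bar\chi<1/100$. The coefficient of $p$ is at most $r_k$ whenever $|p|\ge4\mu_{k+3}$, and the total amplification is at most $\mu_k/\nu_k$. So $|p|<\mu_k/4$ and $\lambda_k=0$ throughout the period.

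Suppose $\bar\chi\ge1/100$. While $\psi_k=1$, we have $\dot p=r_kp+O(\langle36\rangle)$. Therefore
$$p(t)=\nu_k\exp\Big(\int_{t_0}^tr_k\Big)\big(\bar\chi\,\Sigma(a)+O(\langle4\rangle)\big)$$
until $|p|$ falls to $\nu_k/200$, which happens after $t_0+T-2w$. From then on, $\lambda_k=0$ for the rest of the period.

Thus whenever $\lambda_k>0$, we have $1\le t-t_0\le T-w$ and $p/|p|=\Sigma(a)+O(\langle4\rangle)$. The claim about the pull follows from (14). If $\bar\chi=1$, then $|p|=(1+O(\langle4\rangle))\mu_k$ on $[t_0+w,t_0+T-2w]$, so $\lambda_k=1$ there. ∎

Suppose that Lemma 6(c) applies to unit $k$ and that no lower unit is pulling. Let $y$ be a reference solution and $\delta=|z-y|$. Examining a coordinate at which the maximum is attained gives

$$D^+\delta\le\min\{3\delta,8\}-K\lambda_k\min\{c_k,\delta\}+K\lambda_k|\gamma-y|+4Kc_{k+1}. \tag{17}$$

The last term covers the reading error and the pulls of all higher units, whatever their memories contain. If unit $k+1$ is not pulling, $c_{k+1}$ can be replaced by $\langle1\rangle_k$.

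We use (17) in two ways. On an interval of length at most $2w_{k+1}$, it bounds $\delta$ by a slow factor times the sum of its initial value and the largest forcing. If $\lambda_k=1$ and $\delta\le c_k$, it contracts $\delta$ at rate $K-3$ down to $2\sup(|\gamma-y|+4c_{k+1})$.

### B.6 Persistence and Improvement of Accuracy

Say that $\mathsf H_k$ holds at $t_0\in T_k\mathbb Z$ if
$$d(t_0)\le\langle-5\rangle_k\qquad\text{and}\qquad |p_{[j]}(t_0)|\le4\mu_j\quad\text{for }j=k+1,k+2,k+3 .$$

**Lemma 7.** *Suppose that $\mathsf H_k$ holds at $t_0$.*

(a) *On $[t_0,t_0+T]$, we have $d\le\langle-6\rangle$, and no unit below $k$ writes or pulls. Moreover, $\mathsf H_k$ holds at $t_0+T$.*

(b) *If $y$ is a reference solution with $|z(t_0)-y(t_0)|\le\langle j\rangle$, where $-5\le j\le-1$, then $|z-y|\le\langle j-1\rangle^7$ on $[t_0,t_0+T-w]$.*

(c) *If unit $k+1$ does not pull on $[t_0+T-w,t_0+T]$, then $d(t_0+T)\le\langle-1\rangle$.*

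*For $k=k_0$, the memory bounds at $t_0$ alone imply $\mathsf H_{k_0}$ at $t_0+T$.*

*Proof.* Measure time from $t_0$. As long as $d\le\langle-7\rangle_k=\langle3\rangle_{k-1}$, no lower unit writes. By Lemma 6(a), no lower unit pulls either, so (17) applies. The estimates below give the stronger bound $d\le\langle-6\rangle$, so by continuity they hold throughout the period. Recall that $c_k\ge\langle-9\rangle$, and that $c_{k+1}=\langle1\rangle$ on $[0,T-w]$.

Let $y$ be as in (b); one exists for $j=-5$. By (12), $|\gamma-y|\le\langle j-1\rangle^9$.

*Case 1: $d(t_0)>\langle2\rangle$.* On $[0,w]$, (17) gives $|z-y|\le\langle j-1\rangle^8<c_k$. On $[w,T-2w]$, we have $\lambda_k=1$, so this bound persists. The next interval of length $w$ costs one slow factor, which proves (b).

Now take $y^*$ from (13). At time $T/2$,
$$|z-y^*|\le|z-y|+|y-\gamma|+|\gamma-y^*|<\langle-9\rangle .$$
So (17) contracts $|z-y^*|$ to at most $\langle-1\rangle^8$ by time $T-2w$. At time $T-w$, it is at most $\langle-1\rangle^7$.

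*Case 2: $d(t_0)\le\langle2\rangle$.* Let $y^*$ instead be a reference solution attaining $d(t_0)$. By (12), $|\gamma-y^*|\le\langle1\rangle^9$. Discard the damping term in (17). On $[0,T-w]$, this gives
$$|z-y^*|\le Ce^{3T}\langle1\rangle\le\langle0\rangle .$$
The triangle inequality through $y^*$ and $\gamma$ proves (b).

In both cases, $|z-y^*|\le\langle-1\rangle^7$ at time $T-w$. On $[T-w,T]$, we have $\lambda_k=0$ by Lemma 6(b), and $c_{k+1}\le\langle-4\rangle$. Hence $|z-y^*|\le\langle-5\rangle$ there. If unit $k+1$ does not pull, the same estimate gives $\langle-1\rangle$. The memory bounds at time $T$ follow from Lemma 6(a,b). This proves (a) and (c).

For $k=k_0$, there are no lower units and $c_k=1$. Case 2 needs no change. In Case 1, apply (17) directly to $y^*$ from time $T/2$. The distance starts below $5K$ and decreases at speed at least $K/2$ while it exceeds $1$. It then contracts as before. ∎

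**Lemma 8.** *If $\mathsf H_k$ holds at $t_0$, then $\mathsf H_{k+1}$ holds at some time in $[t_0,t_0+3T_{k+1}]$.*

*Proof.* Symbols without subscripts refer to level $k$. By Lemma 7, $\mathsf H_k$ holds at all later multiples of $T$, and the units below $k$ remain silent.

Take $t_1\in T_{k+1}\mathbb Z\cap[t_0+T_{k+1},t_0+2T_{k+1}]$, and put $t_2=t_1+T_{k+1}$. By Lemma 6(b), the memory bounds of $\mathsf H_{k+1}$ hold at both times. It remains to show that $d\le\langle5\rangle$ at one of them. Suppose that $d(t_1)>\langle5\rangle$.

Unit $k+1$ does not pull on $[t_1-w_{k+1},t_1]$, so Lemma 7(c) gives $d(t_1)\le\langle-1\rangle$. Let $y$ be a reference solution attaining $d(t_1)$, and let $\gamma'$ be the prediction made at $t_1$. By (12), $|\gamma'-y|\le\langle-2\rangle^9$ on $[t_1,t_2]$.

Since $d(t_1)>\langle2\rangle_{k+1}$, we have $\lambda_{k+1}=1$ on $[t_1+w_{k+1},t_2-2w_{k+1}]$. This interval contains all the windows
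$$I_i=[t_1+iT-w,\ t_1+iT],\qquad 1\le i<b^{10}.$$
Unit $k$ does not pull in these windows, so (17) applies there with $k+1$ in place of $k$.

We claim that $|z-y|\le\langle-2\rangle$ at the times $t_1+iT$, $0\le i<b^{10}$. This holds for $i=0$. If it holds for $i-1$, Lemma 7(b) gives $|z-y|\le\langle-3\rangle^7$ at the start of $I_i$. Except during the first and last unit of time in $I_i$, the cap is $c_{k+1}=\langle-4\rangle$, which exceeds the error. Since $e^{-(K-3)(w-2)}\le\langle19\rangle$, inequality (17) reduces the error to $C\langle-2\rangle^9$. This proves the claim.

Apply (13) at level $k+1$. It gives a reference solution $y^*$ with $|\gamma'-y^*|\le\langle9\rangle^9$ on the second half of $[t_1,t_2]$. At the start of the last window $I_{b^{10}-1}$, we have $|z-y^*|\le\langle-3\rangle$. Also, $c_{k+2}=\langle11\rangle$ on $[t_1,t_2-w_{k+1}]$. Hence (17) gives
$$|z-y^*|\le\langle9\rangle^8\quad\text{at time }t_2-T-1 .$$

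This is below the smallest value $\langle1\rangle$ of $c_{k+1}$. The bound therefore persists until $t_2-2w_{k+1}$, provided unit $k$ does not pull. But the same bound makes $\chi_k=0$ during the pulse at $t_2-T$. By Lemma 6(a) for $k+3$, unit $k$ indeed does not pull before $t_2$.

On $[t_2-2w_{k+1},t_2]$, we have $c_{k+2}\le\langle6\rangle$. So $|z(t_2)-y^*(t_2)|$ is at most a slow factor times $\langle6\rangle$, which is less than $\langle5\rangle$. ∎

### B.7 Completion of the Proof

*Proof of Theorem 1.* Start with $|Z|\le R$ at any time. By (15)–(16), after a time bounded in terms of $R$, we have $|z|\le4K$ and $|p_{[k]}|\le4\mu_k$ for $k=k_0,k_0+1,k_0+2$. Lemma 6(b) and the last statement of Lemma 7 then give $\mathsf H_{k_0}$.

By Lemmas 7 and 8, from elapsed time $C_R+4T_k$ onward we have $d\le\langle-6\rangle_k$ and $|p_i|\le4\mu_k$ for all $i$. With $t$ now denoting elapsed time,

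$$d(z(t),u(t))+\max_i|p_i(t)|\le C_Re^{-\kappa_0t},\qquad \kappa_0=b^{-25}/4 . \tag{18}$$

By continuous dependence, (18) holds for every $u(0)\in U$. Likewise, for each $\xi\in\mathcal X^+$ and $u(0)\in U$, the curve $(\mathbf E(\sigma_t\xi,u(t)),0,0,0)$, $t\ge0$, is a solution. Along it, $Q=\sigma_t\xi$ and the output is $\xi(t)$.

**The exact attractor.** By (18), there is a compact absorbing set, and hence a global attractor $\mathbf A$. Along a bounded entire solution, (18) forces $d=0$ and $p_i=0$ at all times. Thus $z(t)=\mathbf E(\eta_t,u(t))$ with $\eta_t=Q(z(t),u(t))\in\mathcal X^+$.

Uniqueness of solutions gives $\eta_{t+s}=\sigma_s\eta_t$ for $s\ge0$. So all shifts of $\eta_0$ lie in $\mathcal X^+$, and $\eta_0\in\mathcal T$ by Lemma 2. Conversely, each $\xi\in\mathcal T$ gives a bounded entire solution. Therefore
$$\mathbf A=\{(\mathbf E(\xi,u),0,0,0,u):\ \xi\in\mathcal T,\ u\in U\}.$$
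This parametrization is continuous on a compact set, and its inverse is the map in Definition 1. This proves statement 1.

**The error in the equation.** Let $\Lambda$ be a Lipschitz constant of $f$, and put $\beta=\kappa_0/(2\kappa_0+2\Lambda)$. At time $(1-\beta)t$, choose $\xi\in\mathcal X^+$ attaining $d$. By (18) and Gronwall's inequality, the associated solution stays within $C_Re^{-\kappa_0t/2}$ of ours up to time $t+t_*$.

By (6), the output of that solution obeys the PDE on $[t,t+t_*]$ with error at most $C_0e^{-\alpha\beta t}$. Since $D$ and $S_s$ are Lipschitz, statement 2 follows with $\kappa=\min\{\kappa_0/2,\alpha\beta\}$.

**Tracking.** Given $x_0\in B$, put $x'=S_{t_*}x_0\in B'$. Take the solution that passes through $(\mathbf E(\xi_{x'},u(t_*)),0,0,0)$ at time $t_*$. For $t\ge t_*$, its output is $\xi_{x'}(t-t_*)$. Statement 3 follows from (4) and boundedness on $[0,t_*]$.

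Returning to the original unit of time completes the proof. ∎

## Appendix C Proof of the Scaling Corollary

*Proof of Corollary 1.* Consider
$$\dot Z=-Z+A\tanh\big(W(Z,v,e)\big),\qquad \dot v=-v+u+\omega h(u),\qquad \dot e=-e+1 .$$
This has the form (1), with $g(u)=(0,\,u+\omega h(u),\,1)$. The initialization gives $v=u$ and $e=1$ at all times, and $e$ supplies the biases. One-hidden-layer tanh networks are uniformly dense in the continuous functions on a compact set [6]. So the network can approximate $f(Z,u)+Z$ on any given compact set.

Enlarge $R$ so that $\{|Z|\le R\}\times U$ contains the $1$-neighborhood of $\mathbf A$. Choose $\eta<1/2$ so that every solution of (2) starting within $2\eta$ of $\mathbf A$ has output within $\varepsilon/2$ of a trajectory in $\mathcal T$ on $[0,1/\varepsilon]$. Choose $t_\varepsilon\ge1/\varepsilon$ so that solutions of (2) with $|Z(0)|\le R$ stay within $\eta$ of $\mathbf A$ for $t\ge t_\varepsilon$.

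By Gronwall's inequality, a sufficiently accurate network follows each of these solutions on $[0,2t_\varepsilon]$, with state error at most $\eta$ and output error at most $\varepsilon/2$. Restart this comparison at multiples of $t_\varepsilon$. It shows that the network stays within $2\eta$ of $\mathbf A$ for all $t\ge t_\varepsilon$. Restarting it at such a time $t$ proves statement 1, and starting it at a point of $\mathbf A$ proves statement 2. ∎
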